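# Universal Filtering Via a Single Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual sequence is observed through a known discrete memoryless channel and must be estimated causally. Weissman, Ordentlich, Weinberger, Somekh-Baruch and Merhav showed that one filter can compete with any finite set of filters, in expectation and with high probability. We give a short, self-contained proof of their theorem. It applies one elementary lemma twice: first with the noisy sequence fixed and the reference filter random, and then the other way around. No auxiliary prediction problem is constructed, and no regret bound or concentration inequality is assumed. The proof recovers the stated constants, reduces the prefactor of the tail bound, and yields one filter for all sequence lengths.

## 1 Introduction

Estimating a deterministic sequence from noisy observations is the compound decision problem of Robbins [14]. Its causal version, now called filtering, was first studied relative to symbol-by-symbol rules, for example by Van Ryzin [15]. A separate line of work, beginning with Hannan [8], concerns the prediction of a sequence observed without noise. There, exponential weighting [16, 11] competes with any finite set of experts; see [2] for an account.

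Weissman, Ordentlich, Weinberger, Somekh-Baruch and Merhav [17] joined the two lines by proving that one can compete with any finite set of filters. They convert each filter into a predictor whose actions are mappings from noisy symbols to reconstructions. They then apply a regret bound and convert the resulting predictor back. The Hoeffding–Azuma inequality controls the channel noise, and a further concentration argument controls the randomization. The same conversions are used in [5]. Other later work treats stochastic sources [12, 18] or linear filters under squared error [6]. We know of no simpler proof of the theorem of [17] in the literature.

The proof given here works directly with the excess loss over each reference filter. This is the sum of an observable estimate and an estimation error. The increments of both parts have mean zero under an exponential reweighting, the first over the reference filters and the second over the noise and randomization. A single short induction therefore bounds both.

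Several ideas are borrowed. The loss estimate is that of [17], apart from a normalization. Exponential weighting of unbiased estimates, followed by a martingale argument, is also standard in partial monitoring [3]. Our lemma combines Hoeffding's bound on the moment generating function [10] with a use of Jensen's inequality known from decreasing learning rates [7, 4]. On a finite probability space it condenses the analysis of Chernov and Zhdanov [4, Section 3]. The kinship between regret and concentration is developed in general in [13, 1]. Our contribution is the reduction of the whole filtering theorem to this one lemma, together with the normalization that gives the stated constant for all lengths at once.

Section 2 states the theorem, Section 3 proves the lemma, and Section 4 proves the theorem. Section 5 recovers two further results of [17] by the same argument. Section 6 compares the proofs, and Section 7 concludes.

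## 2 Problem Formulation and Main Result

The clean, noisy and reconstruction alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite. The channel matrix $\Pi$ is known and has full row rank. The clean sequence $\mathbf x=(x_1,x_2,\ldots)$ is deterministic. The observation $Z_t$ has law $\Pi(x_t,\cdot)$, the randomization variable $U_t$ is uniform on $[0,1]$, and all of these variables are independent.

A *filter* $\hat{\mathbf X}$ consists of measurable maps $\hat X_t:\mathcal Z^t\times[0,1]\to\hat{\mathcal X}$ for $t\ge1$. Given a loss function $\Lambda:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$, put

$$L_{\hat{\mathbf X}}(x^n,z^n,u^n)=\frac1n\sum_{t=1}^n\Lambda\big(x_t,\hat X_t(z^t,u_t)\big).$$

Write $E_a$ for expectation over $Z\sim\Pi(a,\cdot)$ and an independent uniform $U$. Fix any matrix $H$ with $\Pi H=I$. Its rows $h(z)\in\mathbb R^{\mathcal X}$ satisfy

$$E_a\,h(Z)=\boldsymbol\delta_a\qquad(a\in\mathcal X),\tag{1}$$

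where $\boldsymbol\delta_a$ is the $a$-th unit vector. As in [17], the subscript "max" denotes the largest entry of a matrix minus its smallest entry. Set

$$D=|\mathcal X|\,\Lambda_{\max}H_{\max}.$$

**Theorem 1** *Let $\mathcal G$ be a nonempty finite set of filters. There is a filter $\hat{\mathbf X}$ satisfying the following for every $\mathbf x\in\mathcal X^\infty$, $n\ge1$ and $\varepsilon>0$.*

1. *In expectation,*
$$EL_{\hat{\mathbf X}}(x^n,Z^n,U^n)-\min_{\hat{\mathbf X}'\in\mathcal G}EL_{\hat{\mathbf X}'}(x^n,Z^n,U^n)\le D\sqrt{\frac{\ln|\mathcal G|}{2n}}.\tag{2}$$

2. *In probability,*
$$P\left(L_{\hat{\mathbf X}}(x^n,Z^n,U^n)-\min_{\hat{\mathbf X}'\in\mathcal G}L_{\hat{\mathbf X}'}(x^n,Z^n,U^n)\ge\varepsilon+D\sqrt{\frac{\ln|\mathcal G|}{2n}}\right)\le|\mathcal G|\,e^{-n\varepsilon^2/(8D^2)}.\tag{3}$$

This is Theorem 1 of [17], with the prefactor $4(|\mathcal G|+1)$ reduced to $|\mathcal G|$. When $D=0$, the right side of (3) is read as zero.

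## 3 Sums of Bounded Increments

A random variable confined to an interval of length $b$ is within $b/2$ of the midpoint, so its variance is at most $b^2/4$. We use this fact here and in the next section.

**Lemma 1** *Let each of the random variables $Y_1,Y_2,\ldots$ take values in some interval of length $b$. Put $S_0=0$, $S_t=Y_1+\dots+Y_t$ and $\eta_t=\alpha/\sqrt t$, where $\alpha>0$. If*

$$E\big[Y_t\,e^{\eta_tS_{t-1}}\big]=0\quad\text{for all }t\ge1,\tag{4}$$

*then $\ln Ee^{\eta_tS_t}\le\alpha^2b^2/4$ for all $t\ge1$.*

*Proof:* We use induction on $t$. Let $K=\alpha^2b^2/4$ and $\psi(s)=\ln Ee^{\eta_tS_{t-1}+sY_t}$. By (4), $\psi'(0)=0$. Also $\psi''(s)\le b^2/4$, since $\psi''(s)$ is the variance of $Y_t$ under the law with density proportional to $e^{\eta_tS_{t-1}+sY_t}$. Taylor's theorem gives

$$\ln Ee^{\eta_tS_t}\le\ln Ee^{\eta_tS_{t-1}}+\eta_t^2b^2/8.\tag{5}$$

The second term on the right equals $K/(2t)$. The first is at most $K\sqrt{1-1/t}$: it vanishes for $t=1$, and for $t>1$ we have $\eta_t=\eta_{t-1}\sqrt{1-1/t}$, so Jensen's inequality and the induction hypothesis apply. Since $\sqrt{1-1/t}\le1-1/(2t)$, the sum is at most $K$. □

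## 4 Filtering by Estimated Excess Loss

Write $k=|\mathcal X|$ and $\mathcal G=\{\hat{\mathbf X}^1,\ldots,\hat{\mathbf X}^N\}$. If $N=1$ or $\Lambda_{\max}=0$, any member of $\mathcal G$ satisfies the theorem. If $k=1$, the best constant reconstruction does. So assume $k,N\ge2$ and $\Lambda_{\max}>0$. Then $H_{\max}\ge1$, because by (1) both $0$ and $1$ are averages of entries of $H$. Put $B=D/\sqrt2$.

Let $g(z)$ be obtained from $h(z)$ by subtracting the average of its coordinates from each coordinate and adding $1/k$. By (1), that average has $E_a$-mean $1/k$, so

$$E_a\,g(Z)=\boldsymbol\delta_a.\tag{6}$$

The $k$ coordinates of $g(z)$ have average $1/k$ and lie in an interval of length $H_{\max}$. Their mean square is therefore at most $1/k^2+H_{\max}^2/4\le H_{\max}^2/2$. By Cauchy–Schwarz $\|g(z)\|_1\le kH_{\max}/\sqrt2$, and $\|g(z)\|_1\ge1$ because the coordinates sum to one. Thus

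$$\Lambda_{\max}\le\Lambda_{\max}\|g(z)\|_1\le B.\tag{7}$$

We now define the filter. Given $z^{t-1}$, let $\rho_{t,i}\in\mathbb R^{\mathcal X}$ list the expected loss of filter $i$ at time $t$ for each possible clean symbol:

$$\rho_{t,i}[a]=E_a\,\Lambda\big(a,\hat X^i_t(z^{t-1}Z,U)\big).$$

Take $\eta_t=(2/B)\sqrt{(\ln N)/t}$ and $S_{0,i}=0$, and define recursively

$$p_{t,i}=\frac{e^{\eta_tS_{t-1,i}}}{\sum_je^{\eta_tS_{t-1,j}}},\qquad Y_{t,i}=g(z_t)\cdot\Big(\sum_jp_{t,j}\rho_{t,j}-\rho_{t,i}\Big),\qquad S_{t,i}=S_{t-1,i}+Y_{t,i}.\tag{8}$$

Both $p_{t,i}$ and $\rho_{t,i}$ are functions of $z^{t-1}$ alone.

*At time $t$, the filter $\hat{\mathbf X}$ follows filter $i$ with probability $p_{t,i}$.* Formally, cut $[0,1]$ into consecutive intervals of lengths $p_{t,1},\ldots,p_{t,N}$. If $u_t$ lies in the $i$-th, output $\hat X^i_t(z^t,u')$, where $u'\in[0,1]$ is the relative position of $u_t$ in that interval.

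The coordinates of $\rho_{t,i}-\rho_{t,j}$ are at most $\Lambda_{\max}$ in absolute value. Hence (7) and (8) give

$$\sum_ip_{t,i}Y_{t,i}=0,\qquad|Y_{t,i}-Y_{t,j}|\le B,\qquad\text{and so}\quad|Y_{t,i}|\le B.\tag{9}$$

*Proof of Theorem 1:* First fix the noisy sequence and draw $i$ uniformly from $\{1,\ldots,N\}$. By (9) and the definition of $p_{t,i}$, the variables $Y_{t,i}$ satisfy the hypotheses of Lemma 1 with $b=B$ and $\alpha=2\sqrt{\ln N}/B$. Hence $\frac1N\sum_ie^{\eta_nS_{n,i}}\le N$. For every noisy sequence and every $i$, it follows that

$$S_{n,i}\le\frac{2\ln N}{\eta_n}=B\sqrt{n\ln N}.\tag{10}$$

Now fix $i$ and $\mathbf x$, and let the observations and the randomization be random. Define

$$\xi_{t,i}=\Lambda\big(x_t,\hat X_t(Z^t,U_t)\big)-\Lambda\big(x_t,\hat X^i_t(Z^t,U_t)\big)-Y_{t,i},\qquad M_{n,i}=\sum_{t=1}^n\xi_{t,i}.$$

Given $(Z^{t-1},U^{t-1})$, the two losses have means $\sum_jp_{t,j}\rho_{t,j}[x_t]$ and $\rho_{t,i}[x_t]$. By (6), the conditional mean of $Y_{t,i}$ is their difference. So $\xi_{t,i}$ has conditional mean zero, which implies (4) for these variables, whatever the value of $\alpha$. Also $|\xi_{t,i}|\le2B$ by (7) and (9). Lemma 1 with $b=4B$ and $\alpha=\varepsilon\sqrt n/(4D^2)$, followed by Markov's inequality, yields

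$$P(M_{n,i}\ge n\varepsilon)\le e^{2\alpha^2D^2-\alpha\varepsilon\sqrt n}=e^{-n\varepsilon^2/(8D^2)}.\tag{11}$$

Finally, by (10),

$$L_{\hat{\mathbf X}}(x^n,Z^n,U^n)-L_{\hat{\mathbf X}^i}(x^n,Z^n,U^n)=\frac{S_{n,i}+M_{n,i}}n\le D\sqrt{\frac{\ln N}{2n}}+\frac{M_{n,i}}n.$$

Since $EM_{n,i}=0$, taking expectations proves (2). Summing (11) over $i$ proves (3). □

## 5 Two Further Consequences

This section is not needed for Theorem 1. It shows that two other results of [17] can also be reached without the conversions. The trivial cases are handled as in Section 4.

### 5-A A Sharper Constant for a Known Length

For $s:\mathcal Z\to\hat{\mathcal X}$, let $\ell(z,s)=\sum_ah(z)[a]\,E_a\Lambda(a,s(Z))$. For a filter tuned to $n$, the argument of [17] replaces $D$ in the regret term by $\ell_{\max}$. To recover this, run (8) with $h$ in place of $g$ and with a constant rate $\eta$.

For a constant rate, summing (5) gives $\ln Ee^{\eta S_n}\le n\eta^2b^2/8$. Each $h(z_t)\cdot\rho_{t,i}$ is an average of values of $\ell$, so (9) holds with $\ell_{\max}$ in place of $B$. With $\eta=\sqrt{8(\ln N)/n}\,/\ell_{\max}$, the first application gives

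$$S_{n,i}\le\frac{\ln N}{\eta}+\frac{n\eta\,\ell_{\max}^2}8=\ell_{\max}\sqrt{\frac{n\ln N}2}.$$

(If $\ell_{\max}=0$, then $S_{n,i}=0$ for any rate.) The second application, with $b=2(\Lambda_{\max}+\ell_{\max})$ and rate $4\varepsilon/b^2$, gives the tail bound

$$N\exp\left(-\frac{n\varepsilon^2}{2(\Lambda_{\max}+\ell_{\max})^2}\right).$$

These imply the refined bounds (37) and (54) of [17].

### 5-B Competing with All Finite-State Filters

A finite-state filter starts in a fixed state $\omega_1$, outputs $f(\omega_t,z_t)$, and moves to $\omega_{t+1}=q(\omega_t,z_t)$. Let $\mathcal G_m$ be the finite set of such filters with $m$ states. Their losses do not depend on $u^n$. The finite-state filterability of [17] is

$$\phi(\mathbf x,\mathbf z)=\lim_{m\to\infty}\limsup_{n\to\infty}\min_{\hat{\mathbf X}'\in\mathcal G_m}L_{\hat{\mathbf X}'}(x^n,z^n).$$

**Corollary 1** *Some filter $\hat{\mathbf X}$ satisfies $\limsup_nL_{\hat{\mathbf X}}(x^n,Z^n,U^n)\le\phi(\mathbf x,\mathbf Z)$ almost surely, for every $\mathbf x$.*

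*Proof:* List all finite-state filters as $\hat{\mathbf X}^1,\hat{\mathbf X}^2,\ldots$. In (8), take $p_{t,i}$ proportional to $2^{-i}e^{\eta_tS_{t-1,i}}$, with $\eta_t=2/(B\sqrt t)$. The sums converge because, inductively, $|S_{t,i}|\le tB$.

Apply Lemma 1 with $i$ drawn with probability $2^{-i}$. This gives $2^{-i}e^{\eta_nS_{n,i}}\le e$, so $\limsup_nS_{n,i}/n\le0$. Inequality (11) is unchanged, so the Borel–Cantelli lemma gives $\limsup_nM_{n,i}/n\le0$ almost surely. Thus, almost surely, $\limsup_n(L_{\hat{\mathbf X}}-L_{\hat{\mathbf X}^i})\le0$ for all $i$. Take the maximum over the finitely many members of $\mathcal G_m$, and let $m\to\infty$. □

This is only an existence proof. The incremental parsing filter of [17] attains the same limit and is also efficient.

## 6 Discussion

Like the filter of [17], ours weights the reference filters exponentially by estimated loss. The analysis is shorter for three reasons.

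First, it mixes the reference filters themselves. This removes the action space of mappings, the two conversions, the equivalence relation on filters, and the verification that converting twice returns an equivalent filter.

Second, it compares the realized excess loss with its estimate in one step. In [17], each filter's realized loss is compared with its average over the randomization, and that average with a prediction loss. Each comparison needs a two-sided tail bound, a triangle inequality, a union bound and a share of $\varepsilon$. Here the single increment $\xi_{t,i}$ accounts for both filters and both sources of randomness.

Third, Lemma 1 replaces three imported results: the regret bound for experts, the Hoeffding–Azuma inequality, and Hoeffding's inequality for independent sums.

The proof also settles a point about the order of quantifiers. Theorem 1 asks for one filter that works for every $n$, whereas the learning rate in the proof of [17, Theorem 2] depends on $n$. No general bound for experts can remove this dependence at the same constant. For two experts with losses in $[0,1]$, the optimal constant without knowledge of $n$ is about $0.653$ [9], which exceeds $\sqrt{(\ln2)/2}\approx0.589$. In our proof, the decreasing rate costs a factor $\sqrt2$, and passing from $h$ to $g$ regains that factor in (7). The theorem therefore holds as stated. We claim the sharper constant of Subsection 5-A only for known $n$.

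## 7 Conclusion

The universal filtering theorem of [17] follows from an unbiased estimate of the excess loss and one bound on exponential moments. Applied over the reference filters, the bound controls the estimate on every noisy sequence. Applied over the noise and randomization, it controls the error of the estimate. Adding the two proves both parts of the theorem, for a filter that does not know the length of the sequence.
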